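# ON THE WORST-CASE ERROR OF THE NONNORMAL APPROXIMATION FOR OPTIMAL SOLUTIONS OF STOCHASTIC PROGRAMS: THE PARAMETRIC CASE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

When the parameters of a stochastic program are estimated, its optimal solution is approximated by the solution of a quadratic program with a Gaussian linear term. This paper determines, up to constant factors, the worst-case error of that approximation in total variation. We assume a fixed feasible set, second derivatives with modulus of continuity $\omega$, quadratic growth, and a nondegenerate Gaussian term. The total variation error of the parameter estimate and a localization term are counted separately.

For sample size $\nu$, $q$ parameters, and a polyhedral set with $m$ constraints violating strict complementarity, the order is $\min\{1,(\sqrt q+m)\,\omega(\sqrt{q/\nu})\}$. Under the strong second order condition the term $m$ disappears. Matching bounds are also proved for arbitrary closed sets and, with a positive definite Hessian, for finite unions of convex sets.

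## CONTENTS

1. Introduction
2. Comparison with a quadratic program
3. Growth in the perturbed quadratic program
4. The error of the asymptotic distribution
5. Lower bounds
6. Discussion

## 1. INTRODUCTION

Consider the stochastic program

$$\text{minimize } g(x,y)=\int f(x,\xi)\,P_y(d\xi)\quad\text{on a closed set } S\subset R^n, \tag{1}$$

whose probability measure depends on a parameter $y\in R^q$. The true value $\eta$ is unknown. One solves (1) for an estimate $y^\nu$, with $\sqrt\nu(y^\nu-\eta)$ asymptotically $N(0,\Sigma)$, and uses the result $x^\nu$ in place of the true optimal solution $x(\eta)$. Write

$$p=\nabla_xg(x(\eta),\eta),\qquad C=\nabla^2_{xx}g(x(\eta),\eta),\qquad B=\nabla^2_{xy}g(x(\eta),\eta).$$

**Assertion 1** (Dupačová 1988, Theorem 1) Let $S$ be a convex polyhedron with interior points, let $\nabla_xg$ be continuously differentiable near $(x(\eta),\eta)$, and let $C$ be positive definite. Then $\sqrt\nu(x^\nu-x(\eta))$ has the same asymptotic distribution as $\sqrt\nu$ times the minimizer of $(p+B(y^\nu-\eta))\cdot x+\frac12x\cdot Cx$ on the tangent cone to $S$ at $x(\eta)$.

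Without strict complementarity the limit need not be normal. Limit theorems for sampled objectives and more general constraints were obtained by Shapiro (1989), King and Rockafellar (1993), Geyer (1994) and Brunel (2025). Lee, Bhattacharya and Subba Rao (2026) give first order expansions near a boundary.

Error bounds are available mainly for normal limits; see Shao and Zhang (2022) and Bachoc and Fathi (2023). In that setting, conditions of the type $q^2/\nu\to0$ go back to Portnoy (1988). For nonnormal approximations, Belloni, Fang and Shen (2024) treat maximizers over discrete sets, and Imaizumi and Otsu (arXiv:2012.15678) give Wasserstein bounds. As far as we know, this literature does not determine how the required sample size depends on the failure of strict complementarity or of convexity.

We study this question in the distance $d_{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, the supremum being over Borel sets. It controls, for instance, all probabilities concerning the set of active constraints. We assume that $\Sigma$ is nonsingular and that $B$ has rank $n$, and put

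$$\beta_\nu=d_{TV}\big(\sqrt\nu(y^\nu-\eta),N(0,\Sigma)\big).$$

Under the smoothness and growth assumptions of Section 2, the error is at most

$$\beta_\nu+K(\sqrt q+\Gamma)\,\omega(\sqrt{q/\nu})$$

plus a Gaussian tail probability. Here $K$ depends only on the constant in the second order condition, and $\Gamma$ is as follows.

| Feasible set | Second order condition | $\Gamma$ |
|---|---|---|
| convex polyhedron | strong | $0$ |
| convex polyhedron, $m$ active constraints with zero multiplier | ordinary | $m$ |
| union of $M$ closed convex sets | growth, and strong convexity on each set | $\sqrt{n\min\{n,\log M\}}$ |
| any closed set | quadratic growth | $n$ |

These bounds are Theorems 3 and 4. Theorem 5 shows that every line is sharp in the worst case. For example, let the second derivatives be Lipschitz, $\beta_\nu\to0$ and $n=q=m$. Then the required sample size is $\nu\gg n^2$ under the strong second order condition and $\nu\gg n^3$ under the ordinary one, even for convex programs with sign constraints.

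The proofs move the Gaussian vector so that a given point stays optimal. This idea comes from objective perturbation in differential privacy. See Chaudhuri, Monteleoni and Sarwate (2011) and Kifer, Smith and Thakurta (2012) for convex programs, and Neel, Roth, Vietri and Wu (2020) for discrete sets, where the bound depends on the separation of the points.

We shall use two standard facts. Let $Z$ be standard normal in $R^d$, with law $\gamma$. For a Lipschitz map $\varphi:R^d\to R^d$ put

$$\delta\varphi(z)=z\cdot\varphi(z)-\operatorname{tr}D\varphi(z),\qquad \ell_\varphi(z)=e^{-z\cdot\varphi(z)-|\varphi(z)|^2/2}\det(I+D\varphi(z)).$$

Matrix norms are operator norms.

**Assertion 2** (change of variables; cf. Ramer 1974) If $\varphi$ is $\frac12$-Lipschitz, then $\mathrm{id}+\varphi$ is a bi-Lipschitz bijection, and $\gamma((\mathrm{id}+\varphi)(A))=E[\ell_\varphi(Z);Z\in A]$ for Borel $A$. The power series of $\log\det$ gives

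$$1-\ell_\varphi\le-\log\ell_\varphi\le\delta\varphi+\tfrac12|\varphi|^2+d\|D\varphi\|^2. \tag{2}$$

**Assertion 3** (Nualart 2006, Section 1.3) For Lipschitz $\varphi$, $E(\delta\varphi)^2\le E|\varphi|^2+d\,E\|D\varphi\|^2$.

## 2. COMPARISON WITH A QUADRATIC PROGRAM

Substitute $x=x(\eta)+(B\Sigma B^T)^{-1/2}x'$ and $y=\eta+\Sigma^{1/2}Oy'$, with a suitable orthogonal matrix $O$. Total variation distances are unchanged, and we obtain

$$x(\eta)=0\in S,\qquad \eta=0,\qquad \Sigma=I_q,\qquad B=-(I_n,0). \tag{3}$$

We work in these coordinates. We write $z=(w,v)\in R^n\times R^{q-n}$, identify $R^n$ with $R^n\times\{0\}$, and let $Z=(W,V)$ be standard normal. Fix $\kappa\in(0,1]$, $\rho\in(0,\infty]$ and a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$.

**C1 – Smoothness.** The gradient $\nabla_xg$ is continuously differentiable on a neighborhood of $\{|x|\le\rho,\ |y|\le\rho\}$, and on this set

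$$\|D\nabla_xg(x,y)-(C,B)\|\le\min\{\omega(|x|+|y|),\ \kappa/100\}.$$

**C2 – Quadratic growth.** $p\cdot x+\frac12x\cdot Cx\ge\kappa|x|^2$ for all $x\in S$.

Suppose that $\nabla_xg$ is continuously differentiable near the origin and that $g(\cdot,0)$ grows quadratically on $S$ near $0$. Then C1 and C2 hold, with $\omega(0+)=0$, once $\rho$ is small and $S$ is intersected with a small ball.

The geometry of $S$ enters through one of two further conditions.

**C3($m$) – Degeneracy at most $m$.** There is a linear subspace $H$ with $S+H=S$ and $\dim\operatorname{span}S-\dim H\le m$.

**C4($M$) – At most $M$ convex pieces.** $S$ is a union of at most $M$ nonempty closed convex sets $S_j$, and $d\cdot Cd\ge\kappa|d|^2$ for all $d\in S_j-S_j$ and all $j$.

Every closed set satisfies C3($n$), with $H=\{0\}$.

Assume C1 and C2. When $|y^\nu|\le\rho$, let $x^\nu$ be any measurable minimizer of $g(\cdot,y^\nu)$ on $S\cap\{|x|\le\rho\}$. Otherwise $x^\nu$ and $\nabla_xg(x^\nu,y^\nu)$ may be defined arbitrarily. The letter $K$ denotes constants that depend only on $\kappa$.

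**Rescaling.** Put $R=\rho\sqrt\nu$, $\Omega=\sqrt\nu S$, $\alpha=\kappa/100$ and

$$\theta=\omega(\sqrt{q/\nu}),\qquad h(u)=\sqrt\nu\,p\cdot u+\tfrac12u\cdot Cu.$$

Then $h(u)\ge\kappa|u|^2$ on $\Omega$. The approximating program is

$$\text{minimize } h(u)-w\cdot u\quad\text{on }\Omega, \tag{4}$$

and $X(w)$ denotes its solution. For $|u|,|z|\le R$ define $F$ and $r$ by

$$F(u,z)=\nu\big[g(u/\sqrt\nu,z/\sqrt\nu)-g(0,z/\sqrt\nu)\big]=h(u)-w\cdot u+r(u,z),$$

and let $e=\nabla_ur$. We have $r(0,z)=0$ and $e(0,0)=0$. By C1 and the concavity of $\omega$,

$$\|De(u,z)\|\le\min\Big\{\alpha,\ \theta\Big(1+\frac{|u|+|z|}{\sqrt q}\Big)\Big\}. \tag{5}$$

We may suppose that $\theta>0$, since the upper bounds use only (5), which survives an increase of $\theta$.

**Localization and uniqueness.** Let $|z|\le\kappa R/4$. By (5),

$$F(u,z)\ge(\kappa-\alpha)|u|^2-(1+\alpha)|u||z|\quad\text{on }\Omega\cap\{|u|\le R\},$$

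while $F(0,z)=0$. Hence minimizers exist, and all of them satisfy

$$|u|\le2|z|/\kappa\le R/2. \tag{6}$$

The optimal value is locally Lipschitz in $z$, so it is differentiable almost everywhere. At a point of differentiability all minimizers give the same value of $\nabla_wF=-u+\nabla_wr(u,z)$. Since $\nabla_wr(\cdot,z)$ is $\alpha$-Lipschitz, the minimizer is then unique. In the same way, $X(w)$ is unique for almost all $w$, and every solution of (4) has norm at most $|w|/\kappa$.

Denote the unique minimizer of $F(\cdot,z)$ by $U(z)$, and put

$$\Lambda(z)=z-e(U(z),z).$$

If $|z|>\kappa R/4$, or if uniqueness fails, give $(U,\Lambda)$ an extra isolated value. Our aim is to bound

$$d^*=d_{TV}\big((U(Z),\Lambda(Z)),\ (X(W),Z)\big).$$

**Finitely many pieces.** Suppose that C3($m$) holds. Applying C2 on $H\subset S$ gives $p\perp H$ and $b\cdot Cb\ge2\kappa|b|^2$ for $b\in H$. Let

$$N=\{a\in\operatorname{span}S:\ a\cdot Cb=0\text{ for all }b\in H\},\qquad Q=\Omega\cap N.$$

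Then $\operatorname{span}S=N\oplus H$, $\dim N\le m$ and $\Omega=Q+H$. For $a\in Q$ and $b\in H$,

$$h(a+b)-w\cdot(a+b)=[h(a)-w\cdot a]+[\tfrac12b\cdot Cb-w\cdot b]. \tag{7}$$

We first treat two cases:

(i) C3($m$) holds and $Q$ is finite;

(ii) C4($M$) holds and $\log M\le n$.

In both, $\Omega$ is a finite union of closed convex pieces on which $h$ is $\kappa$-strongly convex. In case (i) the pieces are $a_j+H$, $a_j\in Q$. The solution $X_j(w)$ of (4) restricted to the $j$-th piece is $1/\kappa$-Lipschitz. Let $J(w)$ be the first index of a piece that contains a solution of (4).

**The change of variables.** Extend $e$ to $R^n\times R^q$ by projecting each argument onto the ball of radius $R$. Put

$$\varepsilon(t)=\frac{7\theta}{\kappa}\Big(1+\frac t{\sqrt q}\Big).$$

With respect to the norm $|u|+|z|$, the map $e$ is $\alpha$-Lipschitz everywhere and $\frac67\varepsilon(t)$-Lipschitz on $\{|u|+|z|\le6t/\kappa\}$.

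The contraction principle defines $\Delta(u,z)\in R^n$ by

$$\Delta=e(u,z+\Delta).$$

This map is $2\alpha$-Lipschitz and vanishes at the origin. If $|u|\le2t/\kappa$ and $|z|\le t$, then $|\Delta|\le t$, so $|u|+|z+\Delta|\le4t/\kappa$. Consequently

$$\Delta\text{ is }2\varepsilon(t)\text{-Lipschitz on }\{|u|\le2t/\kappa,\ |z|\le t\}. \tag{8}$$

Let $\Delta_j(z)=\Delta(X_j(w),z)$. Its Lipschitz constant is at most $4\alpha/\kappa<\frac12$. By (8), almost everywhere on $\{J(w)=j\}$,

$$|\Delta_j(z)|\le K\varepsilon(|z|)|z|,\qquad \|D\Delta_j(z)\|\le K\varepsilon(|z|). \tag{9}$$

Let $\sigma(w)$ be the largest $s\in[0,\kappa/4]$ for which some $u_0\in\Omega$ satisfies

$$h(u)-w\cdot u\ge h(u_0)-w\cdot u_0+\tfrac s2|u-u_0|^2\quad\text{for all }u\in\Omega.$$

Solutions of (4) are locally bounded, so $\sigma$ is well defined and upper semicontinuous. Put

$$G=\{z:\ |z|\le\kappa R/8,\ \sigma(w)\ge\varepsilon(|z|)\}.$$

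Take $z\in G$ with $J(w)=j$, and write $X=X_j(w)$ and $z'=z+\Delta_j(z)$. Then $|z'|\le2|z|$. By (6), all minimizers of $F(\cdot,z')$ lie in the ball $|u|\le4|z|/\kappa$, which also contains $X$. On this ball $\|\nabla_{uu}^2r(\cdot,z')\|\le\frac67\varepsilon(|z|)$.

Since $\Delta_j(z)=\nabla_ur(X,z')$, for $u\in\Omega$ in the ball we get

$$\begin{aligned}F(u,z')-F(X,z')&=[h(u)-h(X)-w\cdot(u-X)]\\&\quad+[r(u,z')-r(X,z')-\nabla_ur(X,z')\cdot(u-X)]\\&\ge\tfrac1{14}\varepsilon(|z|)|u-X|^2.\end{aligned}$$

Thus $U(z')=X(w)$ and $\Lambda(z')=z$. In particular, the images of the sets $G\cap\{J=j\}$ under the maps $\mathrm{id}+\Delta_j$ are disjoint. Assertion 2 gives, for every Borel set $A$,

$$P\{(U(Z),\Lambda(Z))\in A\}\ge E\big[\ell_{\Delta_J}(Z);\ Z\in G,\ (X(W),Z)\in A\big].$$

Here and below, derivatives are taken with $j$ fixed, and $j=J(W)$ is substituted afterwards. It follows that $d^*\le P\{Z\notin G\}+E(1-\ell_{\Delta_J})_+$. With (2) and (9), this proves

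**THEOREM 1** *Under C1 and C2, in cases (i) and (ii),*

$$d^*\le P\{|Z|>\kappa R/8\}+P\{\sigma(W)<\varepsilon(|Z|)\}+E|\delta\Delta_J(Z)|+K\theta^2q. \tag{10}$$

## 3. GROWTH IN THE PERTURBED QUADRATIC PROGRAM

Assumption C2 gives quadratic growth in (4) only for $w=0$. We now estimate how often the growth at a random $w$ is weak. The argument adapts the sliding paraboloids of the Alexandrov–Bakelman–Pucci method (cf. Jensen 1988). It is also related to the winner gap estimates of Beier and Vöcking (2006).

We first bound the effect of selecting one of $M$ vector fields.

**LEMMA** *Let $\log M\le n$, let $E_1,\dots,E_M\subset R^n$ be disjoint Borel sets, and let $\varphi_j:R^n\to R^n$ be Lipschitz. Suppose that, for each $t\ge1$, the restriction of $\varphi_j$ to $E_j\cap\{|w|\le t\sqrt n\}$ is $t^2$-Lipschitz and bounded in norm by $t^2\sqrt n$. Then*

$$\Big\|\sum_j1_{E_j}\,\delta\varphi_j\Big\|_{L^2(\gamma)}\le K\sqrt{n\log(2M)}.$$

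*Proof.* Suppose first that every $\varphi_j$ is 1-Lipschitz and bounded by $\sqrt n$ on all of $R^n$. For $|s|\le\frac12$, Assertion 2 gives

$$1=E\ell_{-s\varphi_j}\ge E\exp\big(s\,\delta\varphi_j-\tfrac32s^2n\big).$$

Take $\mu=\log(2M)\le2n$ and $s=\frac14\sqrt{\mu/n}$. Using $s$ and $-s$, we get $E\exp(s\max_j|\delta\varphi_j|)\le e^{2\mu}$. Therefore

$$\big\|\max_j|\delta\varphi_j|\big\|_{L^4}\le K\mu/s\le K\sqrt{n\mu}.$$

In general, fix an integer $t\ge1$. Extend $t^{-2}\varphi_j$ from $E_j\cap\{|w|\le t\sqrt n\}$ to a 1-Lipschitz map by Kirszbraun's theorem, and project its values onto the ball of radius $\sqrt n$. On the original set the values are unchanged, and so are the derivatives almost everywhere.

By Hölder's inequality, the shell $(t-1)\sqrt n\le|w|<t\sqrt n$ contributes at most

$$Kt^2\sqrt{n\mu}\;P\{|W|\ge(t-1)\sqrt n\}^{1/4}$$

to the $L^2$ norm. These terms are summable, because a standard normal vector $Z$ in any dimension $d$ satisfies

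$$P\{|Z|\ge k\sqrt d\}\le\sqrt2\,e^{-k^2/4}. \tag{11}$$

This proves the lemma. ∎

Fix $0<s\le\kappa/4$, and consider first case (ii). Let $Y_j(w)$ minimize $h(u)-\frac s2|u|^2-w\cdot u$ on the $j$-th piece; it is $2/\kappa$-Lipschitz. Let $E_j$ be the set of $w$ for which $j$ is the first piece with the smallest value, and put $Y=Y_j$ on $E_j$. Comparison with $u=0$ gives

$$w\cdot Y(w)\ge\tfrac\kappa2|Y(w)|^2,\qquad |Y(w)|\le2|w|/\kappa.$$

The map $\Theta(w)=w+sY(w)$ has three properties.

- It is injective, because optimality implies $(Y(w)-Y(w'))\cdot(w-w')\ge0$.
- It satisfies $|\Theta(w)|\ge|w|$.
- It satisfies $\sigma(\Theta(w))\ge s$. Indeed, $h(u)-\Theta(w)\cdot u-\frac s2|u-Y(w)|^2$ differs by a constant from $h(u)-\frac s2|u|^2-w\cdot u$, so it is minimal at $Y(w)$.

Put $\ell=\ell_{sY_j}$ on $E_j$. These properties and Assertion 2 yield

$$P\{\sigma(W)\ge s,\ |Z|\ge t\}\ge E[\ell(W);|Z|\ge t].$$

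Subtracting from $P\{|Z|\ge t\}$ and applying the Cauchy–Schwarz inequality, we get

$$P\{\sigma(W)<s,\ |Z|\ge t\}\le\|(1-\ell)_+\|_{L^2}\,P\{|Z|\ge t\}^{1/2}. \tag{12}$$

By (2) and the lemma,

$$\|(1-\ell)_+\|_{L^2}\le\min\big\{1,\ Ks\sqrt{n\log(2M)}+Ks^2n\big\}\le Ks\sqrt{n\log(2M)}.$$

In case (i), let $Y(w)$ be the first minimizer of $h(a)-s|a|^2-w\cdot a$ on the finite set $Q$, and put $\Theta(w)=w+2sY(w)$. If $w_1$ is the orthogonal projection of $w$ onto $N$, then $w\cdot Y=w_1\cdot Y\ge0$ and $|Y|\le2|w_1|/\kappa$. The first two properties hold as before.

At the parameter $\Theta(w)$, the two brackets in (7) exceed their minima by at least $s|a-a_0|^2$ and $\kappa|b-b_0|^2$, where $a_0=Y(w)$ and $b_0$ are the minimizers. The sum is at least $\frac s2|a+b-a_0-b_0|^2$, which gives the third property.

So (12) holds with $\ell=\exp(-2s\,w\cdot Y-2s^2|Y|^2)$. Here $1-\ell\le Ks|w_1|^2$, and the right-hand side has $L^2$ norm at most $Ksm$. We have proved

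**THEOREM 2** *Assume C2. Put $\Gamma_0=m$ in case (i) and $\Gamma_0=\sqrt{n\log(2M)}$ in case (ii). For $0<s\le\kappa/4$ and $t\ge0$,*

$$P\{\sigma(W)<s,\ |Z|\ge t\}\le Ks\,\Gamma_0\,P\{|Z|\ge t\}^{1/2}.$$

## 4. THE ERROR OF THE ASYMPTOTIC DISTRIBUTION

We shall show that, in cases (i) and (ii),

$$d^*\le K\theta(\sqrt q+\Gamma_0)+P\{|Z|>\kappa R/8\}. \tag{13}$$

We may assume that $\theta\sqrt q\le1$. The last term of (10) is then at most $K\theta\sqrt q$.

For the second term of (10), Markov's inequality gives $P\{\varepsilon(|Z|)>\kappa/4\}\le K\theta$. On the shell $k\sqrt q\le|Z|<(k+1)\sqrt q$, apply Theorem 2 with $s=\min\{\kappa/4,\ 7\theta(k+2)/\kappa\}$. By (11),

$$P\{\sigma(W)<\varepsilon(|Z|)\}\le K\theta+K\theta\Gamma_0\sum_{k\ge0}(k+2)e^{-k^2/8}\le K\theta(1+\Gamma_0).$$

It remains to bound $E|\delta\Delta_J|$.

**(i)** Write $z=z_1+z_2$, where $z_1=\Pi_1z$ and $z_2=\Pi_2z$ are the orthogonal projections onto $N$ and onto its orthogonal complement in $R^q$. By (7), $J$ depends only on $z_1$. Moreover, $X_j(w)=a_j+b(z)$, where $b$ is a linear map of norm at most $1/(2\kappa)$, and $|a_J|\le|z_1|/\kappa$. Split

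$$\delta\Delta_J=\delta_1+\delta_2,\qquad \delta_i=z_i\cdot\Delta_J-\operatorname{tr}(\Pi_iD\Delta_J).$$

Given $Z_1$, the index $J$ is fixed. Assertion 3, applied to $z_2\mapsto\Pi_2\Delta_J(Z_1+z_2)$, and (9) give $E\delta_2^2\le K\theta^2q$.

The trace in $\delta_1$ is at most $Km\,\varepsilon(|z|)$ in absolute value. Put $\Delta^0(z_2)=\Delta(b(z_2),z_2)$. By (8),

$$|\Delta_J(z)-\Delta^0(z_2)|\le K\varepsilon(|z|)|z_1|.$$

Since $Z_1$ and $Z_2$ are independent, $E|Z_1\cdot\Delta^0(Z_2)|\le E|\Delta^0(Z_2)|\le K\theta\sqrt q$. Hence

$$E|\delta_1|\le K\,E\big[\varepsilon(|Z|)(m+|Z_1|^2)\big]+K\theta\sqrt q\le K\theta(m+\sqrt q).$$

**(ii)** Fix $v$ and put

$$\Delta^0(v)=\Delta(0,(0,v)),\qquad \varphi_j(w)=\Delta_j(w,v)-\Delta^0(v),\qquad \theta_v=\theta(1+|v|/\sqrt q).$$

As $\Delta_j$ takes values in $R^n$, we have $\delta\Delta_j=\delta\varphi_j+w\cdot\Delta^0(v)$.

Let $t\ge1$. By (8), on $\{J=j,\ |w|\le t\sqrt n\}$ the map $\varphi_j$ is $Kt\theta_v$-Lipschitz and bounded by $Kt^2\theta_v\sqrt n$. The lemma gives $E|\delta\varphi_J(W)|\le K\theta_v\Gamma_0$. Finally, $E\theta_V\le2\theta$ and $E|W\cdot\Delta^0(V)|\le K\theta\sqrt q$.

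This proves (13) in both cases.

**General closed sets.** Assume C3($m$) with $Q$ arbitrary. Choose increasing finite sets $Q_i\subset Q$ that contain $0$ and have dense union. Inequality (13) holds for each set $Q_i+H$, with the same constant.

For almost every $z$ with $|z|\le\kappa R/4$, the minimizers $U^i(z)$ on these sets and the minimizer $U(z)$ are all unique. By (6), $U(z)$ is a limit of points of $(Q_i+H)\cap\{|u|\le R\}$. Hence every cluster point of the bounded sequence $U^i(z)$ is optimal, and $U^i(z)\to U(z)$.

Likewise $\Lambda^i\to\Lambda$ and $X^i\to X$ almost everywhere. Total variation is lower semicontinuous under weak convergence, so (13) holds for $Q$. The case $m=n$ also covers C4($M$) with $\log M>n$.

**Return to the estimate.** Put $z=\sqrt\nu y^\nu$. Whenever $(U(z),\Lambda(z))$ is not the extra value,

$$\sqrt\nu x^\nu=U(z),\qquad \sqrt\nu\,[\nabla_xg(x^\nu,y^\nu)-p]=CU(z)+B\Lambda(z).$$

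The same linear map sends $(X(W),Z)$ to $(X(W),CX(W)-W)$. Replacing $\sqrt\nu y^\nu$ by $Z$ changes any probability by at most $\beta_\nu$.

So the probability that the estimated pair lies in a Borel set is at least the corresponding probability for $(X(W),CX(W)-W)$, minus $\beta_\nu+d^*$. Complements give the opposite inequality. Since $\sqrt{n\log(2M)}\le\sqrt q+\sqrt{n\log M}$, we obtain the main result.

**THEOREM 3** *Let $\Sigma$ be nonsingular, let $B$ have rank $n$, and let C1 and C2 hold in the coordinates (3). Put $\Gamma=m$ if C3($m$) holds, or $\Gamma=\sqrt{n\min\{n,\log M\}}$ if C4($M$) holds. Let $X=X(W)$ solve (4). Then, for every $\nu$,*

$$\begin{aligned}&d_{TV}\Big(\big(\sqrt\nu x^\nu,\ \sqrt\nu[\nabla_xg(x^\nu,y^\nu)-p]\big),\ (X,\ CX-W)\Big)\\&\qquad\le\beta_\nu+K(\sqrt q+\Gamma)\,\omega\big(\sqrt{q/\nu}\big)+P\{|Z|>\kappa\rho\sqrt\nu/8\},\end{aligned} \tag{14}$$

*where $K$ depends only on $\kappa$. The value $\Gamma=n$ is admissible for every closed set $S$.*

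The last term vanishes for $\rho=\infty$. By Gaussian concentration, it is at most $\exp(-\kappa^2\rho^2\nu/512)$ once $\nu\ge256q/(\kappa\rho)^2$.

**Polyhedral sets.** Now let $S$ be a convex polyhedron with tangent cone $T$ at $0$; we no longer assume C2 on $S$. Optimality of $0$ gives $p\cdot x\ge0$ on $T$. Define the critical cone and its degeneracy by

$$T_0=\{x\in T:\ p\cdot x=0\},\qquad m=\dim T_0-\dim(T_0\cap-T_0).$$

Given any Lagrange multiplier vector, $T_0$ is described by equations and by the active inequalities with zero multiplier. Thus $m$ is at most the number of constraints that violate strict complementarity.

By Hoffman's (1952) error bound, there is $\mu>0$ with $p\cdot x\ge\mu\operatorname{dist}(x,T_0)$ on $T$. Take $\rho$ so small that $S$ and $T$ coincide for $|x|\le\rho$, and that $|\nabla_xg-p|<\mu$ for $|x|,|y|\le\rho$.

If $x\in T\setminus T_0$ and $|x|\le\rho$, its projection onto $T_0$ stays in the ball and has a strictly smaller value of $g(\cdot,y)$. Hence $x^\nu$ minimizes $g(\cdot,y^\nu)$ on $T_0\cap\{|x|\le\rho\}$. Applying Theorem 3 to $T_0$, with $H=T_0\cap-T_0$ or with $M=1$, we get

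**THEOREM 4** *Let $S$ be a convex polyhedron, let $\nabla_xg$ be continuously differentiable near $(x(\eta),\eta)$, let $\Sigma$ be nonsingular and let $B$ have rank $n$. In the coordinates (3), assume the second order condition*

$$u\cdot Cu\ge2\kappa|u|^2\quad\text{for all }u\in T_0. \tag{15}$$

*Take $\rho$ as above and so small that C1 holds. Let $X$ minimize $\frac12u\cdot Cu-W\cdot u$ on $T_0$. Then (14) holds with $\Gamma=m$. If (15) holds on $\operatorname{span}T_0$ (the strong second order condition), then (14) holds with $\Gamma=0$.*

Here the law of $X$ does not depend on $\nu$. In the setting of Assertion 1 it is the limit law found there, and convergence holds in total variation whenever $\beta_\nu\to0$. If the active constraints are linearly independent, the Lagrange multipliers are a fixed linear function of the gradient, so (14) covers them jointly with the solution.

## 5. LOWER BOUNDS

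Fix $n\le q$, $\nu$ and $\omega$, and let $\theta=\omega(\sqrt{q/\nu})$. Take $\sqrt\nu y^\nu=Z$, $p=0$, $\kappa=\frac12$ and $\rho=\infty$, so that only the middle term of (14) remains. The letter $c$ denotes small positive absolute constants. We shall use the Paley–Zygmund bound

$$P\{\chi_k^2\ge k/3\}\ge4/27,\qquad k\ge0. \tag{16}$$

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac13,\infty)$. All examples have the form

$$g(x,y)=\tfrac12x\cdot Cx+x\cdot By+\nu^{-1}r(\sqrt\nu x,\sqrt\nu y),\qquad r(u,z)=\lambda\,\psi(|z|/\sqrt q)\,\zeta(u),$$

with $\zeta$ smooth and $\zeta(0)=0$. The remainder vanishes for $|z|\le\sqrt q/4$, and elsewhere $\omega(|y|)\ge\theta/4$. Therefore C1 holds provided that

$$\lambda\big(\sup\|\nabla^2\zeta\|+q^{-1/2}\sup|\nabla\zeta|\big)\le c\min\{1,\theta\}. \tag{17}$$

**Example 1: the term $\sqrt q$.** Let $S=R_+^m\times R^{n-m}$, $C=I$, $\zeta(u)=-u_1$ and $\lambda=c\min\{1,\theta\sqrt q\}$. The first coordinate of $X$ exceeds $2$ exactly when $W_1>2$. That of $U$ exceeds $2$ exactly when $W_1+\lambda\psi>2$.

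If $2-\lambda<W_1\le2$ and the other coordinates of $Z$ have sum of squares at least $(q-1)/3$, then $\psi=1$. By (16),

$$d_{TV}(U,X)\ge c\min\{1,\theta\sqrt q\}.$$

**Example 2: the term $m$.** Let $m\ge4$, $k=\lfloor m/4\rfloor$, $S=R_+^m\times R^{n-m}$, and

$$u\cdot Cu=\sum_{i=1}^k(u_{2i-1}+u_{2i})^2+\sum_{j>2k}u_j^2,\qquad \zeta(u)=\sum_{j\le2k}\Big(\sqrt{1+u_j^2}-1\Big).$$

Take $\lambda=c\min\{\theta,1/m\}$. Then C2 and (17) hold, and $g$ is convex in $x$. For fixed $z$, both programs separate over the $k$ pairs of coordinates. In (4), almost surely at most one member of each pair is positive, because the objective is linear once their sum is fixed.

Suppose that $\psi=1$, that $w_1,w_2\ge2$, and that $|w_1-w_2|<\lambda/2$. The pair $(0,0)$ is not optimal for $F$. Optimality of $(t,0)$ with $t>0$ would require

$$t+\frac{\lambda t}{\sqrt{1+t^2}}=w_1,\qquad t\ge w_2.$$

These imply $w_1-w_2\ge\lambda/\sqrt2$, a contradiction. The pair $(0,t)$ is excluded in the same way, so both coordinates of $U$ are positive.

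The corresponding events for the $k$ pairs are independent, and each has probability at least $c\lambda$. At least $q/2$ coordinates of $Z$ lie outside the pairs. By (16), they force $\psi=1$ with probability at least $4/27$. Hence

$$d_{TV}(U,X)\ge\tfrac4{27}\big(1-(1-c\lambda)^k\big)\ge c\min\{1,\theta m\}.$$

**Example 3: the number of pieces.** Let $n\ge2$ and $M\ge6$, and put

$$k=\min\{\lfloor n/2\rfloor,\lfloor\log_5(M-1)\rfloor\},\qquad d=n-k,\qquad \varrho=\sqrt d/2.$$

Let $\mathcal N$ be a maximal $\frac12$-separated subset of the unit sphere of $R^k$. It has at most $5^k$ points. Write $u=(u',u'')\in R^k\times R^d$, take $C=I$, and define $S$ by

$$\Omega=\{0\}\cup\bigcup_{a\in\mathcal N}\big(\{\varrho a\}\times R^d\big).$$

The optimal value of (4) on the piece $a$ is $\frac12\varrho^2-\varrho\,w'\cdot a-\frac12|w''|^2$.

Let $s_1\ge s_2$ be the two largest of the numbers $W'\cdot a$. Maximality of $\mathcal N$ gives $s_1\ge\frac78|W'|$, so $P\{s_1\ge\sqrt k/2\}\ge4/27$. Let $0<\tau\le1/(14\sqrt k)$ and $\pi=P\{s_1-s_2<\tau\}$.

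If $a$ wins at $w'$ by a margin of at least $\tau$, it is still a maximizer at $w'-\tau a/2$. Translating these sets and summing over $a$ gives

$$1\ge E\big[e^{\tau s_1/2-\tau^2/8};\ s_1-s_2\ge\tau\big].$$

Thus $1+\tau^2/4\ge1-\pi+\frac14\tau\sqrt k\,(\frac4{27}-\pi)$, and so

$$\pi\ge\tau\sqrt k/60. \tag{18}$$

For $A\subset\mathcal N$, let $\Omega_A$ be the union of the pieces indexed by $A$, and put

$$\zeta(u)=\sum_{a\in A}\big[1-\psi(2|u'/\varrho-a|)\big],\qquad \tau=c\min\{\theta\sqrt n,\ k^{-1/2}\},\qquad \lambda=\varrho\tau.$$

The summands have disjoint supports, so $\nabla\zeta=O(n^{-1/2})$ and $\nabla^2\zeta=O(n^{-1})$ with absolute constants. Thus (17) holds. On $\Omega$, the function $\zeta$ is the indicator of $\Omega_A$. In particular, $X\notin\Omega_A$ implies $U=X$ almost surely.

Consider the event

$$s_1-s_2<\tau,\qquad |W''|^2\ge d/3,\qquad |V|^2\ge(q-n)/3.$$

By (16) and (18), its probability is at least $c\tau\sqrt k$. On it $\psi=1$, and the best piece has negative value, so $X$ lies in that piece. If the best index belongs to $A$ and the second best does not, then $X\in\Omega_A$ and $U\notin\Omega_A$.

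For a uniformly random subset $A$, this last condition has probability $\frac14$. Hence, for some fixed $A$,

$$P\{X\in\Omega_A\}-P\{U\in\Omega_A\}\ge c\tau\sqrt k\ge c\min\{1,\theta\sqrt{nk}\}.$$

Here $k\ge c\min\{n,\log M\}$.

In the cases excluded from Examples 2 and 3, the corresponding value of $\Gamma$ is at most $3\sqrt q$, and Example 1 suffices. Choosing the larger of the relevant lower bounds, we arrive at

**THEOREM 5** *There is an absolute constant $c>0$ with the following property. Let $1\le n\le q$, $0\le m\le n$, $M\ge1$ and $\nu\ge1$. Let $\omega\ge0$ be concave and nondecreasing, and let $y^\nu\sim N(0,I_q/\nu)$. In each case below there is a program with a smooth objective, satisfying C1 and C2 with $\kappa=\frac12$, $\rho=\infty$ and $p=0$, such that*

$$d_{TV}(\sqrt\nu x^\nu,X)\ge c\min\big\{1,\ (\sqrt q+\Gamma)\,\omega(\sqrt{q/\nu})\big\}.$$

*(a) $\Gamma=m$, $S=R_+^m\times R^{n-m}$, and $g$ is convex in $x$.*

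*(b) $\Gamma=\sqrt{n\min\{n,\log M\}}$, $C=I$, and $S$ is a union of at most $M$ convex polyhedra.*

## 6. DISCUSSION

For Lipschitz second derivatives, $\omega(t)=Lt$, the middle term of (14) has order $L(q+\Gamma\sqrt q)/\sqrt\nu$. Keep $\kappa$, $L$ and $\rho$ fixed, and let $\beta_\nu\to0$. The error then tends to zero whenever

$$\nu\gg q^2+q\Gamma^2.$$

By Theorem 5 this requirement cannot be weakened, even for $\rho=\infty$ and exactly normal estimates. Thus, under the ordinary second order condition, up to about $\sqrt q$ constraints may violate strict complementarity without changing the order of the required sample size. Beyond that point it grows like $qm^2$.

Theorem 5 concerns the worst case over a class of programs, and its examples depend on $\nu$. An individual program may converge faster.

Compared with Assertion 1, we have weakened the assumptions on $S$ and $C$ but added two others, namely $\beta_\nu\to0$ and nondegeneracy of the Gaussian term. Neither can be omitted from a result in total variation:

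- For $S=R^n$ and $g=\frac12|x-y|^2$, the distance equals $\beta_\nu$.
- For $S=R^2$, $q=1$ and $g=\frac12(x_1-y)^2+\frac12(x_2-y^2)^2$, the matrix $B$ has rank one. With a normal estimate, the solution $(y^\nu,(y^\nu)^2)$ and its approximation $(y^\nu,0)$ have mutually singular laws.

In fixed dimension, $\beta_\nu\to0$ holds for means of independent, identically distributed vectors with finite second moments and an absolutely continuous component; see Bally and Caramellino (2016). For lattice-valued estimates or rank-deficient $B$, our results do not replace the weak limit theorems. Constraints that depend on the estimated parameter are not treated here.
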